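# A SETH-Tight Approximation Threshold for Nearest Neighbor Search with Signed Query-Time Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nearest Neighbor Search (NNS) over generalized weighted space, each query assigns its own weight, possibly zero or negative, to every coordinate. We determine which weights one index can support, and how accurately. The answer depends on an explicit integer $\mathrm{irr}_\kappa(w)$, which counts the weights outside the best window $[t,\kappa t]$ and adds a logarithmic charge for the large ones.

For $n$ integer objects whose dimension and bit length are $n^{o(1)}$, we prove a dichotomy. For any constants $C,\varepsilon,\delta>0$, a single randomized index with polynomial preprocessing gives $(1+\varepsilon)\kappa$-approximate answers in time $O(n^\delta)$ for all $w$ with $\mathrm{irr}_\kappa(w)\le C\log n$. Conversely, take any efficiently computable sequence of weight vectors with $\mathrm{irr}_\kappa(w)=\omega(\log n)$. Under the Strong Exponential Time Hypothesis (SETH), no index with polynomial preprocessing and query time $n^{1-\delta}$ achieves a constant factor below $\kappa$ on all their permutations. For weights of mixed sign, error is measured relative to the distance under $|w|$.

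## 1. Introduction

We consider a dataset $D$ of $n$ objects in $d$ dimensions. A query is a point $q$ together with a weight vector $w$, and it asks for an object minimizing

$$d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

The index must be *weight-oblivious*, that is, built before $w$ is known. Lei et al. (2019) posed this problem for weights of arbitrary sign. A large weight stresses a feature, a zero weight discards it, and a negative weight asks for an object that differs from $q$ there. The problem thus includes nearest neighbors, furthest neighbors, and search with missing values.

Lei et al. gave hashing schemes that separate two distance thresholds inside a bounded box, and Hu & Li (2021) treated the Manhattan analogue. In the analysis of Lei et al., the query exponent tends to 1 when the gap between the thresholds is small compared with the box. This leaves open when an index can guarantee a small *relative* error, as Locality-Sensitive Hashing (LSH) does for fixed weights.

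Earlier results cover special cases. For exact matching with $k$ zero weights, Cole et al. (2004) obtain query time about $2^k$. For $k=C\log n$, Andoni et al. (2025) obtain time $n^{1-1/\Theta(C\log^2C)}$ with close to linear space. Chan (2017) and Gajulapalli et al. (2026) give comparable bounds when $d=C\log n$. These structures use less space than ours, but they answer matching and range queries. Approximate search with $k$ zero weights is a $k$-flat query, for which Mulzer et al. (2015) obtain a query exponent above $k/(k+1)$ for constant $k$. Har-Peled & Mahabadi (2017) discard the worst $k$ coordinates of each object, with a bicriteria guarantee. On the negative side, the hardness of approximate maximum inner product (Abboud et al., 2017; Rubinstein, 2018; Chen, 2018) shows that certain binary weights are intractable.

We classify multisets of signed weights, where the query may assign the weights to coordinates in any order. We first define the *irregularity* $\mathrm{irr}_\kappa(w)$ (Sect. 2). For integer inputs of dimension and bit length $n^{o(1)}$, we then prove the following.

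- Under SETH, every efficiently computable sequence of weight vectors with $\mathrm{irr}_\kappa(w)=\omega(\log n)$ rules out constant factors below $\kappa$, for any index with polynomial preprocessing and query time $n^{1-\delta}$ (Sect. 3).
- One index with polynomial preprocessing achieves factor $(1+\varepsilon)\kappa$ in time $O(n^\delta)$ for all weights with $\mathrm{irr}_\kappa(w)\le C\log n$ (Sect. 4). In particular, a query may drop or negate any $O(\log n)$ coordinates. If $d=O(\log n)$, every weight vector is supported with factor $1+\varepsilon$.
- For nonnegative weights with $\mathrm{irr}_1(w)=o(\log n)$, the index attains the unweighted space–time exponents of Andoni et al. (2017), up to an arbitrarily small loss (Sect. 4).

Finally, we compute the resulting thresholds for standard types of weights (Sect. 5).

## 2. Preliminaries

All input coordinates and weights are integers of absolute value at most $2^b$. The notation $\tilde O$ hides a polynomial in $d$, $b$ and $\log n$. This polynomial and all hidden constants may depend on the constants fixed in a statement. Logarithms are binary, and $\log^+y=\log\max\{1,y\}$. For $S\subseteq[d]$, the vector $x_S$ agrees with $x$ on $S$ and is zero on the complement $\bar S$. Norms are Euclidean unless marked otherwise. Queries are chosen independently of the randomness of the index.

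### 2.1. Approximate Answers

Write $d_w=d^+-d^-$, where $d^+$ and $d^-$ sum $|w_i|(o_i-q_i)^2$ over the positive and the negative weights, respectively.

**Definition 1.** *For $c\ge1$, let $V_c(x)=c\,d^+(x,q)-d^-(x,q)/c$. An object $o\in D$ is a $c$-approximate answer if $d_w(o,q)\le V_c(x)$ for all $x\in D$.*

For $w\ge0$ this is the usual approximate nearest neighbor, and for $w\le0$ it is the usual approximate furthest neighbor, both in squared distance. In general, the error is at most $(c-1)\,d_{|w|}(x,q)$ for an optimal object $x$.

A purely multiplicative guarantee for mixed signs would reveal the sign of the optimum. With one negative weight it would then solve exact Euclidean search, which is SETH-hard already in dimension $2^{O(\log^*n)}$ (Chen, 2018).

### 2.2. Irregularity

For $\kappa\ge1$ and $t\in\mathbb R$, the *window* of $t$ is the closed interval with endpoints $t$ and $\kappa t$. The weights in it form the *bulk*. The remaining coordinates are *exceptional*, and we denote their set by $T$.

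**Definition 2.** *The irregularity $\mathrm{irr}_\kappa(w)$ is the least integer $k\ge1$ such that, for some $t$,*

$$\sum_{i\in T}\Big(1+\log^+\min\Big\{\frac{|w_i|}{|t|},\frac dk\Big\}\Big)\le k. \tag{2}$$

*Here $|w_i|/0=\infty$.*

The left side of (2) does not increase with $k$, so (2) can be satisfied for every $k\ge\mathrm{irr}_\kappa(w)$. Irregularity is at most $d$, does not increase with $\kappa$, and is invariant under permutations of $w$.

**Definition 3.** *A profile is a sequence $w^{(n)}$ of weight vectors, computable in time polynomial in $n$, whose dimension and bit length are $n^{o(1)}$. An index serves the profile with factor $c$ if, on any $n$ objects, it returns a $c$-approximate answer with probability at least $2/3$ whenever $w$ is a permutation of $w^{(n)}$.*

### 2.3. Unweighted Search

**Fact 1** (Datar et al., 2004). *For every $\delta>0$ there are a constant $K\ge1$ and a random hash function, computable in time $\tilde O(1)$, with the following property. Points at distance at most $1$ collide with probability at least $(2n)^{-\delta}$, and points at distance at least $K$ collide with probability at most $n^{-3}$.*

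To obtain this form, choose the E2LSH bucket width so that distance 1 has collision probability at least $2^{-\delta}$. Choose $K$ with collision probability at most $1/8$, and concatenate $\lceil\log n\rceil$ functions.

We say that an unweighted structure has *exponents* $(\rho_s,\rho_q)$ if, on $m$ objects, it has polynomial preprocessing time, space $\tilde O(m^{1+\rho_s})$, query time $\tilde O(m^{\rho_q})$ and success probability $0.9$.

**Fact 2.** *Let $c>1$.*

1. *There are $c$-approximate nearest and furthest neighbor structures with $\rho_q=0$ and finite $\rho_s$.*
2. *For $c$-approximate nearest neighbors, all $\rho_s,\rho_q>0$ with $c\sqrt{\rho_q}+(c-1)\sqrt{\rho_s}>\sqrt{2c-1}$ are attainable* (Andoni et al., 2017).

Part 1 is the table method of Kushilevitz et al. (2000). For each radius $r$ in a geometric sequence, a sketch of $O(\log n)$ one-bit hashes distinguishes distance at most $r$ from distance at least $(1+\varepsilon)r$ with high probability. For every possible sketch, one stores the objects with the closest and the furthest sketch.

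## 3. No Sublinear Index for Irregular Weights

We use SETH for randomized algorithms. It implies that for every $\tau>0$ there is a constant $C'$ such that Orthogonal Vectors, on two lists of $N$ vectors of dimension $C'\log N$, has no $O(N^{2-\tau})$-time algorithm (Williams, 2005).

Let $\Sigma$ be an alphabet with at least two letters. A *string* is an element $y\in\Sigma^M$, and a *box* is a product $Z=Z_1\times\dots\times Z_M$ with $Z_j\subseteq\Sigma$. The pair $(y,Z)$ is *full* if $y\in Z$. It is *$\eta$-poor* if $y_j\in Z_j$ for at most $\eta M$ positions $j$. The next lemma restates results of Rubinstein (2018) and Chen (2018).

**Lemma 1.** *Assume SETH. For all $\eta,\tau\in(0,1)$ there are $\Sigma$ and $C_0$ for which the following task has no $O(N^{2-\tau})$-time algorithm: given $N$ strings and $N$ boxes of length $M\le C_0\log N$, distinguish the case that some pair is full from the case that all pairs are $\eta$-poor.*

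*Proof.* For every constant $\alpha>0$, Rubinstein (2018, Theorem 3.1 and its proof) gives an efficient protocol for disjointness of two subsets of $[m]$. Merlin sends Alice at most $\alpha m$ bits, the players draw one of $O(m)$ indices uniformly, and Bob sends Alice $O(1)$ bits. For disjoint sets, some message of Merlin makes Alice always accept. Otherwise, she accepts each message with probability at most $0.9$. Repeating the test along a constant-length walk in a constant-degree expander lowers $0.9$ to $\eta$ and leaves $M=O(m)$ random outcomes.

Take an Orthogonal Vectors instance with $N_0$ vectors per list and $m=C'\log N_0$, where $C'$ corresponds to $\tau/2$. Encode each vector of Bob as the string of his $M$ messages. Encode each vector of Alice, with each message of Merlin, as the box of messages she accepts. For $\alpha=\tau/(8C')$ we may take $N=N_0^{1+\tau/8}$, and then $N^{2-\tau}\le N_0^{2-\tau/2}$. □

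We now embed this problem into the permutations of an arbitrary irregular vector.

**Lemma 2.** *For all $\kappa>c\ge1$ there is $\eta>0$ such that every alphabet $\Sigma$ has a constant $C_1$ with the following property. If $\mathrm{irr}_\kappa(w)>C_1M$, then we can encode strings as objects and boxes as permutations of $w$, or the other way around, so that for $q=0$:*

*If some object forms a full pair with the query, then no object forming an $\eta$-poor pair with it is a $c$-approximate answer.*

*Each encoding takes time polynomial in $d$ and $b$, and the objects have bit length $b+O(\log(2M))$.*

*Proof.* We fix $\eta\in(0,1)$ at the end. Let $m=M|\Sigma|$, $G=\lceil\log(\kappa|\Sigma|/\eta)\rceil$ and $C_1=10G|\Sigma|$. Put $k=10Gm$, so that $d\ge\mathrm{irr}_\kappa(w)>k$.

We first allow real coordinates. All objects are zero on coordinates that we do not mention, and unused weights are placed there.

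Call two weights *incompatible* if no window contains both. Greedily choose a maximal family of disjoint incompatible pairs of entries of $w$.

**Case 1: there are at least $2m$ pairs.** Each pair $l<u$ has one of two types:

- (a) $l\ge0$ and $u>\kappa l$;
- (b) $l<0$ and $u>l/\kappa$.

Keep $m$ pairs of the same type. Index them, and $m$ coordinates, by $(j,\sigma)\in[M]\times\Sigma$. A box $Z$ gives coordinate $(j,\sigma)$ the weight $l_{j,\sigma}$ if $\sigma\in Z_j$, and $u_{j,\sigma}$ otherwise. A string $y$ becomes an object supported on the coordinates $(j,y_j)$. Its squared value there is $1/u_{j,y_j}$ for type (a), and $1/|l_{j,y_j}|$ for type (b).

For type (a), a position with $y_j\in Z_j$ contributes between $0$ and $1/\kappa$ to $d_w$, and any other position contributes $1$. For type (b), these contributions are $-1$ and at least $-1/\kappa$, respectively.

**Case 2: there are fewer than $2m$ pairs.** The unpaired weights are pairwise compatible. They therefore lie in the window of $t$, the one among them of least absolute value. For this window, $|T|<4m$.

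For $i\in T$, let $Y_i=\min\{|w_i|/|t|,d/k\}$ and $M_i=\lfloor(\log^+Y_i)/G\rfloor$. Since (2) fails,

$$\sum_{i\in T}M_i\ge\frac{k-4m}{G}-4m\ge2m\ge 2M.$$

Every index with $M_i\ge1$ has $w_i\ne0$, so the indices of one sign have total at least $M$. Keep only that sign, decrease the $M_i$ until their sum is $M$, and discard those that are zero. Each remaining index satisfies $Y_i\ge2^{GM_i}$.

Split $[M]$ into blocks of sizes $M_i$. Create a coordinate $(i,z)$ for every $z\in\Sigma^{M_i}$. The number of these coordinates is at most $\sum_iY_i\le4md/k\le d/2$, and there are at least $d/2$ bulk weights. A string $y$ places $w_i$ on the coordinate $(i,z)$ for which $z$ is the restriction of $y$ to block $i$. It places bulk weights on all other coordinates $(i,z)$.

A box $Z$ becomes an object whose squared value at $(i,z)$ is either $M_i/|w_i|$ or zero:

- (a) if the kept weights are positive, it is nonzero exactly when $z$ lies outside the restriction of $Z$ to block $i$;
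- (b) if they are negative, it is nonzero exactly when $z$ lies inside that restriction.

The bulk weights contribute to $d^++d^-$ at most

$$\sum_i|\Sigma|^{M_i}\frac{\kappa|t|M_i}{|w_i|}\le\sum_i\kappa M_i\big(|\Sigma|2^{-G}\big)^{M_i}\le\eta M.$$

In an $\eta$-poor pair, the blocks on which $y$ lies inside $Z$ have total size at most $\eta M$.

**The gap.** Table 1 collects the resulting bounds, divided by $M$.

*Table 1. Distances in the four encodings.*

| Case | Full pair | $\eta$-poor pair |
|---|---|---|
| 1(a) | $d^+\le1/\kappa$ | $d^+\ge1-\eta,\ d^-=0$ |
| 1(b) | $d^+=0,\ d^-=1$ | $d^-\le\eta+1/\kappa$ |
| 2(a) | $d^+\le\eta$ | $d^+\ge1-\eta,\ d^-\le\eta$ |
| 2(b) | $d^+\le\eta,\ d^-\ge1$ | $d^-\le2\eta$ |

To obtain integers, multiply all coordinates by $\lceil3\cdot2^b/\eta\rceil$ and round up. Apart from the common scale, this multiplies $d^+$ and $d^-$ by factors in $[1,1+\eta]$.

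As $\eta\to0$, the upper bound on $V_c$ for a full pair and the lower bound on $d_w$ for a poor pair tend, row by row, to

$$(c/\kappa,\ 1),\qquad(-1/c,\ -1/\kappa),\qquad(0,\ 1),\qquad(-1/c,\ 0).$$

In each row the first number is smaller than the second. Any sufficiently small $\eta$, depending only on $c$ and $\kappa$, therefore works. □

**Theorem 1.** *Assume SETH. For all constants $\kappa>c\ge1$, $a\ge1$ and $\delta\in(0,1)$ there is $C$ with the following property. Let a profile be computable in time $O(n^a)$ and satisfy $\mathrm{irr}_\kappa(w^{(n)})>C\log n$ for all large $n$. Then no index with preprocessing time $\tilde O(n^a)$ and query time $\tilde O(n^{1-\delta})$ serves it with factor $c$, even if $q$ is always $0$.*

*Proof.* Take $\eta$ from Lemma 2, and take an instance from Lemma 1 with $\tau=\delta/(4a)$. Let $n=\lceil N^{1/(2a)}\rceil$, so that $M\le2aC_0\log n$. For $C=2aC_0C_1$, Lemma 2 applies to $w^{(n)}$.

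Split the $N$ encoded objects into groups of $n$, padding the last group, and index every group. Ask all $N$ queries in every group. Accept if some answer forms a pair that is not $\eta$-poor. If a full pair exists, we accept with probability at least $2/3$. If all pairs are poor, we never accept. The total time is

$$\frac Nn\big(n^a+Nn^{1-\delta}\big)n^{o(1)}=O(N^{2-\tau}),$$

which contradicts Lemma 1. □

## 4. Our Proposed Index

Suppose that $\mathrm{irr}_\kappa(w)\le k$. Enumerating the exceptional coordinates and their rounded weights can cost $(db)^{\Theta(k)}$, whereas we can afford only $2^{O(k)}$. Ignoring a random superset of $T$ also fails, because one wrongly ignored coordinate can turn a far object into a near one.

We proceed in three steps. We first find a center from which the target object has few large deviations. We then determine exactly which of each object's large deviations lie in $T$. This yields groups of objects on which $d_w$ is essentially an unweighted distance.

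### 4.1. Normalization

Fix $c>1$ and $\varepsilon,\delta\in(0,1)$, and let $c'=(1+\varepsilon)c$.

**Rounding the bulk.** Some entry of $w$ can serve as $t$ in (2). Indeed, if the bulk is nonempty, replacing $t$ by the bulk weight of least absolute value does not increase the sum. If the bulk is empty, then $d\le k$ and every $t$ works. The query finds such an entry and then replaces all bulk weights by the largest of them.

For the resulting vector $w'$ we have $d_w\le d_{w'}$, and $V_{c'}$ under $w'$ is at most $V_{\kappa c'}$ under $w$. It thus suffices to find a $c'$-approximate answer under $w'$. We rename $w'$ as $w$ and its common bulk weight as $t$. Inequality (2) still holds, since $|t|$ has not decreased.

**Guessing the scale.** Let the *target* $x^*$ minimize $V_{c'}$, and let $L=d_{|w|}(x^*,q)$. Let $R$ be the least power of two with $R\ge\max\{1,L\}$. Let $\sigma$ be the least power of two, possibly fractional, with $\sigma\ge\min\{R/|t|,\ d\,4^{b+1}\}$. Each of $R$ and $\sigma$ has $O(b+\log d)$ possible values. We build one structure for each $\sigma$, and the query tries every $R$.

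Divide all coordinates by $\sqrt\sigma$ and multiply all weights by $\sigma/(2R)$. This divides $d_w$ by $2R$. Afterwards,

$$|t|\le1,\qquad\sum_{i\in T}\big(1+\log^+\min\{|w_i|,d/k\}\big)\le k, \tag{3}$$

and for the correct $R$,

$$\|(x^*-q)_{\bar T}\|\le1,\qquad\sum_{i\in T}|w_i|(x^*_i-q_i)^2\le1. \tag{4}$$

In these units, it suffices to find an object $o$ with

$$d_w(o,q)\le V_c(x^*)+\frac{\varepsilon}{8c}. \tag{5}$$

To see this, return to the original units. If $L\ge1$, the error in (5) is at most $\varepsilon L/(2c)\le V_{c'}(x^*)-V_c(x^*)$. If $L=0$, the integer $d_w(o,q)$ is below 1, and hence at most $0=V_{c'}(x^*)$.

**Parameters.** Take $K$ from Fact 1, and choose $\mu\in(0,1]$ with $(e+e/\mu)^\mu\le2^\delta$. Set

$$\Gamma=\sqrt{10/\mu},\qquad\nu=\frac{\varepsilon}{8c(8c+9\Gamma)}.$$

For a constant $\gamma\in(0,1]$ to be chosen last, set

$$\beta=\frac{2^{-3/\gamma}}{2e},\quad s=k+\lceil\gamma\log n\rceil,\quad\theta=\frac{\nu}{\sqrt s},\quad h=\Big\lceil20k+\frac{40K^2}{\theta^2}\Big\rceil.$$

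Then $h\le C_hs$, where $C_h=21+40K^2/\nu^2$ does not depend on $\gamma$. We assume that $n$ exceeds a large constant.

### 4.2. Random Masks

A *mask* is a pair $(U,\lambda)$ with $U\subseteq[d]$ and $\lambda\in[1,\infty]^d$. It *fits* the query if $T\subseteq U$ and $\lambda_i\ge|w_i|$ for all $i\in T$.

A random mask is drawn with all choices independent. Put each $i$ in $U$ with probability $\beta$. Draw $y_i\ge1$ with $\Pr[y_i\ge y]=y^{-2}$. Set $\lambda_i=y_i$ if $y_i<d/k$, and $\lambda_i=\infty$ otherwise. Then

$$\Pr[\lambda_i=\infty]\le k/d,\qquad\mathbb E[\lambda_i\mathbf 1_{\lambda_i<\infty}]\le2. \tag{6}$$

By (3), a random mask fits with probability $2^{-O(k)}$. The query has no time to scan that many masks, so we assemble them from intervals, as in the splitters of Naor et al. (1995).

**Lemma 3.** *There is a random family of $\tilde O((4/\beta)^k)$ masks from which a query satisfying (3) selects a fitting mask in time $\tilde O(2^{\delta k})$, with probability at least $0.99$. Conditioned on success, the selected mask is distributed outside $T$ as a random mask.*

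*Proof.* Let $g=\lceil\log(4/\beta)/\delta\rceil$. Draw $g$ lists, each containing

$$J=\big\lceil d^2\beta^{-1}(4/\beta)^{k/g}\ln(100g)\big\rceil$$

independent random masks. For every partition of $[d]$ into $g$ possibly empty intervals, and every choice of one mask per list, use the $j$-th chosen mask on the $j$-th interval. This gives at most $(d+1)^gJ^g=\tilde O((4/\beta)^k)$ masks.

The query assigns to each $i\in T$ its term in (3) as a cost. It scans $[d]$ and closes an interval as soon as its cost reaches $k/g$. After a final interval of zero cost is merged with its predecessor, there are at most $g$ intervals.

In each interval, the exceptional coordinates other than the last have total cost below $k/g$. A random mask therefore fits on that interval with probability at least $(\beta/4)^{k/g}\beta d^{-2}$. The query takes the first such mask from the corresponding list. All $g$ searches succeed with probability at least $0.99$, and they inspect only coordinates in $T$. □

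### 4.3. Centers and Heads

Draw $\ell=\lceil5(2n)^\delta\rceil$ independent hash functions from Fact 1. For every mask and every hash function $\varphi$, partition $D$ into buckets by $\varphi(x_{\bar U})$. The *center* $p$ of a bucket is its first object. The *head* of an object $x$ in the bucket is

$$H(x)=\{i:\ \lambda_i=\infty\ \text{ or }\ \lambda_i(x_i-p_i)^2>\theta^2\}.$$

Using its selected mask, the query visits the bucket of $\varphi(q_{\bar U})$ for every $\varphi$.

The center may be far from $q$. We need only that the target has a small head. The proof uses coordinate sampling and truncated distances, following Har-Peled & Mahabadi (2017).

**Lemma 4.** *Suppose that (3) and (4) hold, and condition on success in Lemma 3. With probability at least $0.8$, some visited bucket contains $x^*$ and has $|H(x^*)|\le h$.*

*Proof.* For $p\in D$ and $i\notin T$, let $m_i=\min\{1,(x^*_i-p_i)^2/\theta^2\}$, and let $m(p)=\sum_{i\notin T}m_i$. Call $p$ *remote* if $m(p)>2K^2/\theta^2$. For a remote object, $m(p)/2\ge s\ge\gamma\log n$. The Chernoff bound then gives

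$$\Pr\Big[\sum_{i\in U\setminus T}m_i\ge m(p)/2\Big]\le(2e\beta)^{m(p)/2}\le n^{-3}.$$

Outside this event, $\|(x^*-p)_{\bar U}\|^2\ge\theta^2m(p)/2\ge K^2$. Hence some remote object shares a bucket with $x^*$ with probability at most $(1+\ell)n^{-2}\le0.01$.

Since $T\subseteq U$, inequality (4) gives $\|(x^*-q)_{\bar U}\|\le1$. Some visited bucket therefore contains $x^*$, except with probability $e^{-5}$.

Take the first such bucket, and suppose that its center $p$ is not remote. This center depends only on $U$ and the hash functions, so it is independent of $\lambda$ outside $T$. By (6) and Markov's inequality, each $i\notin T$ lies in $H(x^*)$ with probability at most $k/d+2m_i$. Consequently,

$$\mathbb E|H(x^*)|\le|T|+k+2m(p)\le h/10.$$

Thus $|H(x^*)|>h$ has probability at most $0.1$. The three failure probabilities sum to less than $0.2$. □

### 4.4. Searching Sorted Tuples

The next structure is a variant of the multilevel range tree with large fan-out (see Chan, 2017). Because the tuples are sorted, a search that branches to the right leaves query endpoints permanently behind. This keeps the search small even when the tuples have logarithmic length.

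**Lemma 5.** *Fix $\tau\in(0,1)$. Suppose we are given $N$ records, each carrying a nondecreasing $h$-tuple of keys from an ordered set. We can build a family of canonical sets of records, with total size and construction time $N^{1+\tau}2^{O(h)}$, that supports the following query. Given a union $Q$ of at most $h$ intervals, list at most $N^\tau2^{3\tau h}$ canonical sets whose union is exactly the set of records with all keys in $Q$. The time is this bound times a polynomial in $h$ and $\log N$.*

*Proof.* Choose an integer $B$ with $B^\tau\ge(1-2^{-\tau})^{-2}$. In particular, $\log B\ge2/\tau$.

A node is a pair $(S,j)$, where $S$ is a nonempty set of records whose last $j$ keys are unchecked. The root holds all records and has $j=h$. If $j=0$, then $S$ is a canonical set.

Otherwise, call the first unchecked key of a record its *current* key. Split $S$ at the $B$-quantiles of the current keys, giving each quantile value its own group. There are at most $2B$ groups, and each has either a single key value or at most $|S|/B$ records. The *span* of a group is the interval between its smallest and largest current key. Create two kinds of children:

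- an *advance* child $(S',j-1)$ for every nonempty union $S'$ of groups;
- a *refinement* child $(S',j)$ for every group $S'$ with more than one key value.

The query visits the advance child for the union of the groups whose spans lie in $Q$, if there are any. It also visits the refinement child of every group whose span meets both $Q$ and its complement. Correctness follows by induction.

*Size.* A path makes $a\le h$ advances and $r\le\log_BN$ refinements. A given record can follow at most $4^B$ advances and one refinement from each node. The number of nodes containing it is therefore at most

$$\sum_{a,r}\binom{a+r}{a}4^{Ba}\le4\cdot2^{(2B+1)h}N^{\tau/2}.$$

This bounds both size and construction time.

*Search.* At most $2h$ cuts in the key order separate $Q$ from its complement. At a node, let $f$ be the number of cuts above its smallest current key, with $f=0$ if $j=0$. We claim that the search from this node has at most

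$$W=|S|^\tau2^{\tau(j+f)}$$

leaves. This holds at a leaf, since $W\ge1$.

An advance decreases $j$ and, because the tuples are sorted, does not increase $f$. By induction it contributes at most $2^{-\tau}W$ leaves.

The spans of the visited refinement children are disjoint, and each contains a cut. The $i$-th from the left therefore has at most $f-i+1$ cuts above its smallest key. It contributes at most $B^{-\tau}2^{-\tau(i-1)}W$ leaves. The claim follows from

$$2^{-\tau}+\frac{B^{-\tau}}{1-2^{-\tau}}\le1.$$

At the root, $W\le N^\tau2^{3\tau h}$. The depth is at most $h+\log N$, which gives the time bound. □

### 4.5. Reduction to Unweighted Search

Fix a bucket, and translate its objects and the query so that the center is $0$. Discard the objects with $|H(x)|>h$.

**Records.** For every remaining $x$ and every $A\subseteq H(x)$, create a record $(x,A)$. The set $A$ is a guess for $H(x)\cap T$. Give the record the keys

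$$(0,i,0)\ \text{ for } i\in H(x)\setminus A,\qquad(1,i,x_i)\ \text{ for } i\in A.$$

Sort them lexicographically, and pad to length $h$ with a largest key $\top$. Associate with the record the vectors $v=x_A$ and $u=x-v$. Apply Lemma 5 with $\tau=\delta/(4C_h)$.

**Cells.** For a canonical set, let $F$ be the union of its sets $A$. Discard the canonical set if $|F|>k$ or if some object occurs in it twice. Otherwise, for every $F_0\subseteq F$, form a *cell* from its records with $A\supseteq F_0$.

**Slices.** In each nonempty cell, fix one record and call its first vector $v^0$. For $i\in F$, let $\omega_i$ be the maximum of $|v_i-v_i^0|$ over the cell. For each record, write $v_i=v_i^0+\omega_i\xi_i$ with $|\xi_i|\le1$.

Let $\mathcal N$ consist of all vectors $(\hat\alpha,\hat\alpha')\in\mathbb R^F\times\mathbb R^F$ whose entries are multiples of $\nu/(2k)$ and whose $\ell_1$ norm is at most $8\Gamma^2$. Counting signs and absolute values gives

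$$|\mathcal N|\le2^{4k+16\Gamma^2k/\nu}=2^{O(k)}.$$

For each vector in $\mathcal N$, give every record the score

$$\sum_{i\in F}(\hat\alpha_i\xi_i^2+\hat\alpha'_i\xi_i). \tag{7}$$

Split the cell into $O(\Gamma^2/\nu)$ *slices* according to score intervals of length $\nu$. On the vectors $u$ of each slice, build unweighted $c$-approximate nearest and furthest neighbor structures. These vectors are integral once the common scaling is undone.

**Query.** Enumerate all vectors $(a_i)_{i\in T}$ of nonnegative integers with $\sum_i a_i^2\le\mu k$. There are at most

$$\binom{k+\lfloor\mu k\rfloor}{k}\le(e+e/\mu)^{\mu k}\le2^{\delta k}$$

of them. For each one, set $r_i=(1+a_i)/\sqrt{\mu k}$. Then $\sum_i r_i^2\le4/\mu$, and so

$$\sum_{i\in T}(r_i+\theta)^2\le8/\mu+2\nu^2\le\Gamma^2. \tag{8}$$

Let $Q$ contain $\top$, the keys $(0,i,0)$ with $i\notin T$, and the keys $(1,i,y)$ with $i\in T$ and $\sqrt{|w_i|}\,|y-q_i|\le r_i$. This is a union of at most $2k+2\le h$ intervals. List its canonical sets, and put

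$$T_0=\{i\in T:\ \sqrt{|w_i|}\,|q_i|>r_i+\theta\}.$$

In every listed set with $T_0\subseteq F$, *select* the cell with $F_0=T_0$.

**Lemma 6.** *Suppose that the mask fits. No listed canonical set was discarded, and every record in a selected cell satisfies $A=H(x)\cap T$ and*

$$\sqrt{|w_i|}\,|v_i-q_i|\le r_i+\theta\quad\text{for all } i\in T, \tag{9}$$

$$\sum_{i\in T}\max\{1,|w_i|\}\,(x_i-v_i)^2\le\nu^2. \tag{10}$$

*If (4) holds, $x^*$ is in the bucket and $|H(x^*)|\le h$, then some selected cell contains a record of $x^*$.*

*Proof.* A record has all its keys in $Q$ exactly when $A=H(x)\cap T$ and $\sqrt{|w_i|}\,|x_i-q_i|\le r_i$ for all $i\in A$. A listed set therefore has $F\subseteq T$ and contains each object at most once, so it was kept.

This description also proves (9) for $i\in A$. For $i\in T\setminus A$, we have $v_i=0$ and $i\notin T_0$, which proves (9) there too. Such an $i$ lies outside $H(x)$, so

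$$\max\{1,|w_i|\}\,x_i^2\le\lambda_ix_i^2\le\theta^2.$$

Summing over at most $k$ coordinates gives (10).

For the last claim, take $a_i=\lfloor\sqrt{\mu k|w_i|}\,|x^*_i-q_i|\rfloor$. By (4), this vector is enumerated. It gives $\sqrt{|w_i|}\,|x_i^*-q_i|\le r_i$ for all $i\in T$, so the record $(x^*,H(x^*)\cap T)$ lies in a listed set. For $i\in T\setminus H(x^*)$, the triangle inequality gives $\sqrt{|w_i|}\,|q_i|\le r_i+\theta$. Hence $T_0\subseteq H(x^*)\cap T$, and the record lies in the selected cell. □

It remains to search a nonempty selected cell. Let $E(z)=\sum_{i\in T}w_i(z_i-q_i)^2$. For every record in the cell,

$$E(v)-E(v^0)=\sum_{i\in F}(\alpha_i\xi_i^2+\alpha_i'\xi_i),\qquad\alpha_i=w_i\omega_i^2,\quad\alpha_i'=2w_i\omega_i(v_i^0-q_i).$$

By (9), $\sqrt{|w_i|}\,\omega_i\le2(r_i+\theta)$, so both $|\alpha_i|$ and $|\alpha'_i|$ are at most $4(r_i+\theta)^2$. Round these coefficients toward zero to multiples of $\nu/(2k)$. By (8), the result belongs to $\mathcal N$. Its score (7) is within $\nu$ of $E(v)-E(v^0)$.

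In every slice for this rounded vector, the query asks for a neighbor of $q_{\bar T}$: a nearest one if $t\ge0$, and a furthest one if $t<0$. The corresponding objects are the *candidates*.

**Lemma 7.** *Suppose that the mask fits, (3) and (4) hold, and a queried slice contains $x^*$. If the unweighted search succeeds there, its candidate $o$ satisfies (5).*

*Proof.* Within one slice, the values $E(v)$ differ by at most $3\nu$. By (8), (9), (10) and Cauchy–Schwarz, every record also satisfies

$$|E(x)-E(v)|\le2\Gamma\nu+\nu^2\le3\Gamma\nu.$$

Therefore $E(o)\le E(x^*)+9\Gamma\nu$.

Let $P(x)=\|(x-q)_{\bar T}\|$. By (10), this differs from $\|u-q_{\bar T}\|$ by at most $\nu$. By (4), $P(x^*)\le1$.

If $t\ge0$, then $P(o)\le\sqrt c\,(P(x^*)+2\nu)$, and hence

$$tP(o)^2\le c\,tP(x^*)^2+8c\nu.$$

If $t<0$, then $P(o)\ge P(x^*)/\sqrt c-2\nu$. This implies $P(o)^2\ge P(x^*)^2/c-4\nu$, and hence

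$$tP(o)^2\le tP(x^*)^2/c+4\nu.$$

In both cases,

$$d_w(o,q)=tP(o)^2+E(o)\le V_c(x^*)+(8c+9\Gamma)\nu,$$

which is (5). □

### 4.6. Analysis of the Index

**Theorem 2.** *Fix $c>1$ and $\varepsilon,\delta\in(0,1)$. Suppose that unweighted $c$-approximate nearest and furthest neighbor structures with exponents $(\rho_s,\rho_q)$ are available. For every $1\le k\le d$, an index can be built from $D$ and $k$ in time $\tilde O(n^{O(1)}2^{O(k)})$, with*

$$\text{space }\ \tilde O\big(n^{1+\rho_s+\delta}\,2^{O(k)}\big)\qquad\text{and query time }\ \tilde O\big(n^{\rho_q+\delta}\,2^{\delta k}\big).$$

*Given any $q$, $w$ and $\kappa$ with $\mathrm{irr}_\kappa(w)\le k$, it returns a $(1+\varepsilon)c\kappa$-approximate answer with probability at least $1-1/n$. For nonnegative weights, only the nearest neighbor structure is needed.*

*Proof.* The query evaluates all candidates under its original weights and returns the best. For the correct $R$, Lemmas 3, 4, 6 and 7 produce a candidate satisfying (5) with probability at least $0.99\cdot0.8\cdot0.9>2/3$. By Sect. 4.1, this candidate has the required quality. We use $O(\log n)$ independent copies to amplify the probability.

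*Space.* There are $\tilde O(1)$ scales, $\tilde O((4/\beta)^k)$ masks and $O(n^\delta)$ hash functions. For each combination, the buckets hold at most $2^hn$ records in total. By Lemma 5, the canonical sets have total size at most $n^{1+\delta}2^{C_2s}$. The constant $C_2\ge1$ depends only on $C_h$ and $\tau$, so it is independent of $\gamma$.

We now choose $\gamma=\delta/C_2$, which gives $2^{C_2s}=n^\delta2^{O(k)}$. Cells and scores multiply the size by $2^{O(k)}$. Every slice has at most $n$ records, so the unweighted structures add a factor $\tilde O(n^{\rho_s})$. The space is thus $\tilde O(n^{1+\rho_s+3\delta}2^{O(k)})$. The same count bounds the preprocessing time.

*Query time.* For each $R$, selecting a mask takes time $\tilde O(2^{\delta k})$. The query visits $O(n^\delta)$ buckets and tries at most $2^{\delta k}$ vectors $(a_i)$ in each. Every trial lists at most

$$(2^hn)^\tau2^{3\tau h}\le n^\delta2^{\delta s}=O(n^{2\delta}2^{\delta k})$$

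canonical sets, and makes $O(1)$ unweighted queries per set. The total is $\tilde O(n^{\rho_q+3\delta}2^{2\delta k})$. Replacing $\delta$ by $\delta/3$ completes the proof. □

For $k=o(\log n)$, the factors exponential in $k$ are $n^{o(1)}$. The strict inequality in Fact 2 absorbs $\varepsilon$ and $\delta$, which gives the following.

**Corollary 1.** *Let $d,b=n^{o(1)}$, $k=o(\log n)$ and $c>1$. Let $\rho_s,\rho_q>0$ satisfy $c\sqrt{\rho_q}+(c-1)\sqrt{\rho_s}>\sqrt{2c-1}$. One index with space $O(n^{1+\rho_s})$ and query time $O(n^{\rho_q})$ returns a $c$-approximate answer with high probability for any $w\ge0$ with $\mathrm{irr}_1(w)\le k$.*

Combining the two theorems yields the dichotomy.

**Theorem 3.** *Fix a profile $w^{(n)}$ and a constant $c>1$.*

1. *Suppose that $\mathrm{irr}_\kappa(w^{(n)})=O(\log n)$ for some constant $\kappa<c$. Then for every $\delta>0$, an index with polynomial preprocessing and query time $\tilde O(n^\delta)$ serves the profile with factor $c$.*
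2. *Suppose that $\mathrm{irr}_\kappa(w^{(n)})=\omega(\log n)$ for some constant $\kappa>c$. Then under SETH, no index with polynomial preprocessing and query time $\tilde O(n^{1-\delta})$ serves it with factor $c$, for any $\delta>0$.*

*Proof.* For part 1, let the irregularity be at most $k\le C\log n$. Choose $c_0>1$ and $\varepsilon>0$ with $(1+\varepsilon)c_0\kappa\le c$. Apply Theorem 2 with $c_0$, with $\delta/(C+1)$ in place of $\delta$, and with the structures from part 1 of Fact 2. Part 2 follows from Theorem 1. □

## 5. Evaluation

We evaluate the theorem analytically on common weight types. Define the *threshold* of a profile as

$$\kappa^*=\inf\{\kappa\ge1:\ \mathrm{irr}_\kappa(w^{(n)})=O(\log n)\},$$

with $\inf\emptyset=\infty$. Suppose that for each $\kappa$, the ratio $\mathrm{irr}_\kappa(w^{(n)})/\log n$ is either bounded or tends to infinity. By Theorem 3, every constant factor above $\kappa^*$ is then achievable, and under SETH no constant factor below it is.

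Table 2 includes profiles representing the five weight types tested by Lei et al. (2019). Except in its first row, $d=\omega(\log n)$ and $1\le j\le d/2$. The entry "$1$ or $\infty$" means $1$ when the irregularity is $O(\log n)$, and $\infty$ when it is $\omega(\log n)$.

*Table 2. Irregularity and threshold, for constant $\kappa$.*

| Weights | $\mathrm{irr}_\kappa$ | $\kappa^*$ |
|---|---|---|
| arbitrary, with $d=O(\log n)$ | at most $d$ | $1$ |
| identical (all $1$) or negative (all $-1$) | $1$ | $1$ |
| binary (half $0$, half $1$) | $\Theta(d)$ | $\infty$ |
| uniform ($1,2,\dots,d$) | $\Theta(d)$ | $\infty$ |
| normal (half of each sign) | $\Theta(d)$ | $\infty$ |
| half $1$, half a constant $W>1$ | $\Theta(d)$ if $\kappa<W$, else $1$ | $W$ |
| $j$ entries in $\{0,-1\}$, the rest $1$ | $j$ | $1$ or $\infty$ |
| $j$ entries $\pm W$ with $W\to\infty$, the rest $1$ | $\Theta(j\log(2\min\{W,d/j\}))$ | $1$ or $\infty$ |
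| $j$ nonzero entries, the rest $0$ | $\Theta(j\log(2d/j))$ | $1$ or $\infty$ |

All but the last two rows follow by counting the weights outside a window. For those two, put $X=\log(2\min\{W,d/j\})$, with $W=\infty$ in the last row. A window missing the majority value costs at least $d/2\ge jX/2$. For the best window containing it, (2) becomes

$$1+\log^+\min\{W,d/k\}\le k/j.$$

This holds for $k\ge jX$. Conversely, it implies $X\le k/j+\log(k/j)\le2k/j$.

The table separates irregularity from the skew $\sqrt d\,\|w\|_2/\|w\|_1$, which appears in the exponents of Lei et al. A vector with one nonzero entry has maximal skew and threshold 1. A vector with half its entries equal to 100 and half equal to 101 has almost minimal skew. Yet under SETH, its threshold is the factor $1.01$ obtained by ignoring the weights altogether.

## 6. Conclusion

Under SETH, and for dimension and bit length $n^{o(1)}$, irregularity determines the approximation threshold of weight-oblivious NNS with signed weights. One index achieves every factor above the threshold in time $O(n^\delta)$. Below the threshold, polynomial preprocessing gives no polynomial saving over linear scan.

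The classification does not decide the boundary factor $c=\kappa^*$, or profiles whose irregularity oscillates between the two regimes. The lower bound concerns worst-case data and worst-case arrangements of the weights, so it is consistent with good experimental performance on random weights. The constants in our space bound are large, and we make no claim of practical efficiency.
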